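# One Gomory Fractional Cut Can Be Worth n − o(n) Rounds of Tableau Mixed Integer Cuts with Continuous Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li compared eighteen elementary closures for 0,1 programs. We construct a 0,1 program with $n$ variables and two constraints besides the bounds that divides these closures into two groups. One Gomory fractional cut from an optimal basis closes the integrality gap, and so seven of the closures do. The other eleven, applied together, need $n-O(\sqrt{n\log n})$ rounds. They include Gomory mixed integer cuts from all bases, strengthened lift-and-project cuts and semi-definite Lovász-Schrijver cuts. Here mixed integer cuts treat the slacks of all constraints other than bounds as continuous, and inequalities implied by the bounds alone are not added as rows. The bound is nearly tight: if implied rows may be added and variables complemented, $n-\lfloor\sqrt n\rfloor+2$ rounds always imply every Chvátal cut.

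Key Words: Integer programming, Gomory cut, elementary closure, rank.

## 1 Introduction

Gomory's mixed integer cuts are usually regarded as stronger than his fractional cuts, and those read from the tableaux of all bases serve as a practical substitute for the split closure [6, 15]. In their comparison of elementary closures, Cornuéjols and Li [11] concluded that one round of these cuts need not imply every Chvátal cut. How many rounds make up the difference? For a 0,1 program with $n$ variables, $n$ rounds of lift-and-project cuts already give the integer hull [3]. We show that almost $n$ rounds can be necessary, and we determine the difference from $n$ up to a factor $O(\sqrt{\log n})$. The hard inequality is a fractional cut from a feasible basis. As in [11], mixed integer cuts do not use the integrality of general slack variables, so the result also measures what this integrality can be worth.

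The closest earlier results are of two kinds. Cook and Dash [9] and Goemans and Tunçel [17] showed that $\{x\in[0,1]^n \mid \sum_j x_j\ge 1/2\}$, which has Chvátal rank one, needs $n$ rounds of Lovász-Schrijver cuts. However, one mixed integer cut from a feasible basis gives its integer hull. Cornuéjols and Li [12] showed that mixed integer cuts can need $n$ rounds. Their bound holds for all split cuts, so it cannot separate tableau cuts from Chvátal cuts. We know of no published separation of these two families that grows with $n$.

One difficulty is that tableau closures depend on the rows that describe a polytope and need not commute with taking faces (see Cornuéjols and Patil [14] for fractional cuts). Our argument requires no description of the rows created in earlier rounds. It also shows that some statements in [11] need correction, as explained in Section 4.

## 2 Families of Cuts and Rounds

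A *formulation* is a finite system of rational inequalities $s_i(x)\ge0$, with $s_i$ affine, that contains the $2n$ *bounds* $x_j\ge0$ and $1-x_j\ge0$, and contains no other inequality valid for all of $[0,1]^n$. We write $P$ both for a formulation and for its polytope, and we set $P_I=P\cap\{0,1\}^n$. The names of the eighteen closures are those of [11].

### 2.1 Chvátal cuts, fractional cuts and $P_C$, $P_{FB}$, $P_{FBF}$

If $(c,d)\in \mathbb Z^{n+1}$ and $cx>d-1$ on $P$, then $cx\ge d$ is a *Chvátal cut* [7]. Finitely many of these cuts define the closure $P_C$ [21].

A basis is specified by a set $J$ of $n$ constraints with linearly independent normals, whose slacks are the nonbasic variables. The variable $x_k$ is *basic* if neither of its bounds is in $J$. Its tableau row is the identity

$$x_k+\sum_{i\in J}a_is_i(x)=b. \tag{$*$}$$

Assume that $f=b-\lfloor b\rfloor>0$. When the data are integral, the *fractional cut* [18] is $\sum_{i\in J}(a_i-\lfloor a_i\rfloor)s_i\ge f$. It is valid for $P_{FB}$, and also for $P_{FBF}$ if the basis is feasible. Seven of the eighteen closures form the chain [11]

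$$P_{MI}=P_{MIR}=P_D\subseteq P_C=P_F\subseteq P_{FB}\subseteq P_{FBF}.$$

### 2.2 Tableau cuts and $P_G$

In $(*)$, choose $m_i\in\{0,\lfloor a_i\rfloor,\lceil a_i\rceil\}$ if constraint $i$ is a bound, and $m_i=0$ otherwise. Put $w_i=a_i-m_i$. We call

$$\sum_{i\in J}\max\Big\{\frac{w_i}{f},\ \frac{-w_i}{1-f}\Big\}\,s_i(x)\ge1 \tag{$**$}$$

a *tableau cut*. Let $P_G$ be the set of points of $P$ that satisfy the finitely many tableau cuts from all bases, feasible or not.

The choice $m=0$ gives the intersection cut [2]. The best rounding on the lower bounds gives the strengthened intersection cut, which is Gomory's mixed integer cut [19] from the row of $x_k$. Hence $P_G$ is contained in $P_{MIB}$, $P_{MIBF}$, $P_{IB+S}$ and $P_{IBF+S}$. As usual, these closures are understood to use the rows of the basic 0,1 variables. We also allow rounding on upper bounds, which amounts to complementing variables.

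### 2.3 Disjunctive cuts with $\pi_0=0$ and $P_{D_0}$

Let

$$P_{D_0}=\bigcap_{\pi\in \mathbb Z^n}\operatorname{conv}\big((P\cap\{\pi x\le0\})\cup(P\cap\{\pi x\ge1\})\big).$$

Taking unit vectors for $\pi$ shows that $P_{D_0}$ is contained in $P_{SD}$, $P_{L\&P}$, $P_{IB}$ and $P_{IBF}$. Every strengthened lift-and-project cut is valid for one of these disjunctions (see [4] and [11, Section 2.7]), so $P_{D_0}\subseteq P_{L\&P+S}$.

### 2.4 Lovász-Schrijver cuts and $P_{LS}$

The semi-definite closure $P_{LS}$ [20] is contained in the Sherali-Adams closure $P_{SA}$. We only need a sufficient condition for membership.

Let $\xi$ be a random 0,1 vector, not necessarily in $P$. If $E[\xi\mid\xi_j=v]\in P$ for every event $\xi_j=v$ of positive probability, then $E[\xi]\in P_{LS}$. Indeed, the values $E[\xi_i\xi_j]$ satisfy the linearized products of the constraints with $x_j$ and $1-x_j$, and the second moment matrix of $(1,\xi)$ is positive semi-definite.

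### 2.5 Rounds and $\rho(n)$

Let $P_*=P_G\cap P_{D_0}\cap P_{LS}$. This set contains $P_I$ and is contained in each of the eleven closures of [11] outside the chain in Section 2.1. A *sequence of rounds* is any sequence of formulations $P^0,P^1,\dots$ such that

$$P^{r+1}\supseteq (P^r)_*\qquad\text{for all } r.$$

Thus a round may add all tableau cuts, finitely many cuts of the other families, and inequalities that these imply. It may also delete rows. It may not add a row implied by the bounds alone. Any method that adds only violated cuts obeys this restriction.

Let $\rho(n)$ be the least $r$ such that every formulation $P$ in $n$ variables starts some sequence of rounds with $P^r\subseteq P_C$.

## 3 Comparison of the Iterated Closures with One Fractional Cut

Let $L\ge3$ and $\mu\ge1$ be integers. Let $c_1,\dots,c_n$ be primes in $(L/2,L]$, with no value occurring more than $\mu$ times. Set

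$$d=26L^2,\qquad t=\mu+80L,\qquad K=\{x\in\{0,1\}^n \mid cx\ge d\},$$

and assume that $n\ge t$.

**Theorem 1.** *There are formulations $Q_1$ and $Q_2$ with integral data, each having $K$ as its set of 0,1 points, with the following properties.*

*(a) $Q_1$ has two constraints besides the bounds. The inequality $cx\ge d$ is a fractional cut from an optimal basis for $\min\{cx \mid x\in Q_1\}$, and $\min\{cx \mid x\in K\}=d$.*

*(b) $(Q_2)_{FB}=(Q_2)_C=\operatorname{conv}(K)$.*

*(c) In every sequence of rounds starting from $Q_1$ or $Q_2$, the polytope $P^r$ contains a point with $cx<d$ for every $r\le n-t$.*

**Theorem 2.** $\;n-O(\sqrt{n\log n})\le\rho(n)\le n-\lfloor\sqrt n\rfloor+2$.

Write $\sigma(x)=cx-d$ and $c(A)=\sum_{j\in A}c_j$, and let $e_j$ be the $j$-th unit vector. For $T\subseteq\{1,\dots,n\}$, let $\mathbb R^T$ be the subspace of vectors that vanish outside $T$. Let $X_T$ be the set of 0,1 points of $\mathbb R^T$ with $\sigma=0$, and let $z_T$ be their average. We say that $T$ is *open* in a set $D$ if $D\cap \mathbb R^T$ contains a point with $\sigma<0$. We abbreviate $T\setminus\{j\}$ to $T-j$.

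We will show that a large set $T$ stays open for one more round if all the sets $T-j$ are open. Induction over faces of the cube goes back to Chvátal, Cook and Hartmann [8], and protecting points just beyond a face of the integer hull goes back to Cook, Kannan and Schrijver [10]. The main new steps are (3), which identifies the splits that could yield $\sigma\ge0$ on a face, and (6), which shows that no tableau row can use them to do so.

**(1) Every set of at least $\mu+4L$ indices contains a set $B$ of $4L$ indices whose subset sums include $\beta,\beta+1,\dots,\beta+2L-1$, for some $0\le\beta\le2L^2$:**

Results of this type are known for dense subset sum problems [16]. This case has a short direct proof.

Among more than $\mu$ indices, two have different values of $c$. So we can choose $2L$ disjoint pairs of indices, with values $p_i\ne q_i$ in the $i$-th pair. Let $B$ be their union. Put $W=\{0,\dots,2L-1\}$, $W_0=\{0\}$ and

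$$W_i=W\cap\big(W_{i-1}+\{0,p_i,-q_i\}\big).$$

Suppose that $W_i=W_{i-1}$. Let $I\subseteq W$ consist of $p_i+q_i$ consecutive integers. For each $w\in I$, exactly one of $w+p_i$ and $w-q_i$ lies in $I$. The resulting map on $I$ is addition of $p_i$ modulo $p_i+q_i$. It is a single cycle, because $p_i$ and $q_i$ are coprime. Hence $W_{i-1}$ contains every such interval $I$ that it meets. Sliding $I$ across $W$ gives $W_{i-1}=W$.

The sets $W_i$ therefore grow until they equal $W$, so $W_{2L}=W$. Now add $\beta=\sum_i q_i$ to each element of $W_{2L}$. The $i$-th pair then contributes $q_i$, $p_i+q_i$ or $0$, so each result is a subset sum.

We call such a set $B$ a *block*. Taking differences, for every integer $0\le m\le L$ there is a $0,\pm1$ vector $y\in \mathbb R^B$ with $cy=m$.

**(2) If $|T|\ge t$ and $|S|\le24L$, every 0,1 assignment to the variables in $S$ extends to a 0,1 point of $\mathbb R^{T\cup S}$ with $\sigma=0$, and to one with $\sigma=1$:**

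We first show that every integer $d'\in[2L^2,d+1]$ is a subset sum of any set of at least $\mu+56L$ indices. Take a block $B$ in the set. At least $52L$ indices remain, and their values add up to at least $d+1$. Add these values one at a time, and stop at the last partial sum that does not exceed $d'-\beta$. The shortfall is less than $L$, so a subset of $B$ completes the sum to $d'$.

Now apply this to $T\setminus S$. The assignment on $S$ contributes between $0$ and $24L^2$ to $cx$, so the required sum lies in $[2L^2,d+1]$.

**(3) Let $|T|\ge t$ and let $g$ be an affine function on $\mathbb R^T$. If $g$ vanishes on $X_T$, then $g$ is a multiple of $\sigma$. If $g$ has integer coefficients and takes only the values 0 and 1 on $X_T$, then $g=\lambda\sigma+h$, where $\lambda\in \mathbb Z$ and $h$ is one of $0$, $1$, $x_j$, $1-x_j$ with $j\in T$:**

Write $g(x)=\pi x-\pi_0$. Call a $0,\pm1$ vector $y\in \mathbb R^T$ a *relation* if $cy=0$ and $y$ has at most $12L$ nonzero entries.

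Suppose that $T'\subseteq T$, that $|T'|\ge\mu+12L$, and that $\pi y=0$ for all relations $y\in \mathbb R^{T'}$. We claim that $\pi_j=\lambda c_j$ for all $j\in T'$, for some $\lambda$ that is integral if $\pi$ is.

Choose disjoint blocks $B_1,B_2,B_3\subseteq T'$. For $0\le m\le L$, choose $0,\pm1$ vectors $y^{i,m}\in \mathbb R^{B_i}$ with $cy^{i,m}=m$ and $y^{i,0}=0$. Since $y^{i,m}-y^{i',m}$ is a relation, $\phi(m)=\pi y^{i,m}$ does not depend on $i$. Since $y^{1,m+1}-y^{2,m}-y^{3,1}$ is a relation for $m<L$, we get $\phi(m)=\lambda m$ with $\lambda=\phi(1)$. For $j\in T'$, take a block $B_i$ not containing $j$. The relation $e_j-y^{i,c_j}$ gives $\pi_j=\lambda c_j$, which proves the claim.

Next, consider a $0,\pm1$ vector $y\in \mathbb R^T$ with $cy=0$ and at most $24L$ nonzero entries. By (2), some $x\in X_T$ has $x_j=1$ where $y_j=1$ and $x_j=0$ where $y_j=-1$. Then $x-y\in X_T$ as well. Hence $\pi y=0$ under the first hypothesis on $g$, and $|\pi y|\le1$ under the second.

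If $\pi$ vanishes on all relations, the claim shows that $g-\lambda\sigma$ is constant. The constant is the value of $g$ on $X_T$. This proves the first statement, and the second one in this case.

Otherwise, take a relation $y$ with $|\pi y|=1$, and let $S$ be its support. For every relation $y'\in \mathbb R^{T\setminus S}$ we have $|\pi(y\pm y')|\le1$, so $\pi y'=0$. By the claim with $T'=T\setminus S$, there is an integer $\lambda$ such that $h=g-\lambda\sigma$ depends only on the variables in $S$. By (2), $h$ takes only the values 0 and 1 on $\{0,1\}^S$. So the absolute values of its integer coefficients sum to at most 1, and $h$ has one of the stated forms.

**(4) Let $|T|\ge t$ and let $U$ be an affine function that is nonnegative on $K$. Suppose that $U=\kappa\sigma+\omega(1-h)$ on $\mathbb R^T$, where $\omega\ge0$ and $h$ is $0$ or some $x_j$. Then, for every $k$, the coefficient $U_k$ of $x_k$ is at least $\kappa c_k-\omega$:**

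This is immediate for $k\in T$. For $k\notin T$, (2) gives a 0,1 point $y\in \mathbb R^T$ with $\sigma(y+e_k)=0$. Then $\sigma(y)=-c_k$, and

$$0\le U(y+e_k)=U_k+U(y)\le U_k-\kappa c_k+\omega.$$

**(5) Let $|T|\ge t$, and let $T$ be open in a convex set $D\supseteq K\cap \mathbb R^T$. Then $z_T$ is an interior point of $D\cap \mathbb R^T$ relative to $\mathbb R^T$:**

Otherwise some nonconstant affine function on $\mathbb R^T$ is nonnegative on $D\cap \mathbb R^T$ and vanishes at $z_T$. It then vanishes on $X_T$, so by (3) it is a nonzero multiple of $\sigma$. But $\sigma$ takes both signs on $D\cap \mathbb R^T$, by openness and (2). This is a contradiction.

In particular, $D$ contains $(1-\epsilon)z_T$ for all small $\epsilon>0$. At this point $\sigma=-\epsilon d<0$.

*In (6), (7) and (8), $P$ is any formulation containing $K$, and $T$ is a set with $|T|\ge t+1$ such that $T-j$ is open in $P$ for every $j\in T$. In particular, $T$ is open in $P$.*

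**(6) $(1-\epsilon)z_T\in P_G$ for all small $\epsilon>0$:**

The point is in $P$ by (5). There are finitely many tableau cuts, so it suffices to consider one of them. With the notation of $(*)$ and $(**)$, define

$$g=x_k+\sum_{i\in J}m_is_i-\lfloor b\rfloor,\qquad U=\sum_{i:\,w_i>0}w_is_i,\qquad V=\sum_{i:\,w_i<0}|w_i|s_i.$$

The functions $U$ and $V$ are nonnegative on $P$, and $g=f-U+V$. Only bounds have $m_i\neq0$, and no bound on $x_k$ is in $J$. So $g$ has integer coefficients, and its coefficient on $x_k$ is 1. The cut is $H\ge0$, where

$$H=(1-f)U+fV-f(1-f)=V-(1-f)g=U-f(1-g). \tag{$***$}$$

These identities show that $H\ge0$ on $K$.

If $H(z_T)>0$, we are done. Otherwise $H$ vanishes on $X_T$, and (3) gives $H=\kappa\sigma$ on $\mathbb R^T$. If $\kappa\le0$, we are again done. Assume that $\kappa>0$. We derive a contradiction.

By $(***)$, we have $0\le g\le1$ on $X_T$. So (3) gives $g=\lambda\sigma+h$ on $\mathbb R^T$. Replacing $(g,f,U,V)$ by $(1-g,1-f,V,U)$ preserves $g=f-U+V$ and $(***)$, and changes the sign of the coefficient of $x_k$ in $g$. We may therefore assume that $h=0$ or $h=x_j$, and that this coefficient is $\pm1$. If $h=0$, let $j$ be any element of $T$. On $\mathbb R^T$ we have

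$$V=\big(\kappa+(1-f)\lambda\big)\sigma+(1-f)h.$$

It follows that $V(z_{T-j})=0$. So every slack $s_i$ that occurs in $V$ vanishes at $z_{T-j}$. By (5), this point is interior to $P\cap \mathbb R^{T-j}$ relative to $\mathbb R^{T-j}$. Since $s_i\ge0$ on $P$, the function $s_i$ vanishes on all of $\mathbb R^{T-j}$. This has two consequences.

First, $s_i(0)=0$, and (4), applied to $T-j$ with $\kappa=\omega=0$, shows that all coefficients of $s_i$ are nonnegative. Thus $s_i\ge0$ holds on the whole cube. By the definition of a formulation, it is a bound. It belongs to $J$, so it is not a bound on $x_k$. Hence $x_k$ does not appear in $V$, and $g=f-U+V$ gives

$$|U_k|=1.$$

Second, $V$ vanishes on $\mathbb R^{T-j}$, so $\kappa+(1-f)\lambda=0$. Thus $\ell=-\lambda$ is a positive integer. On $\mathbb R^T$,

$$U=f+V-g=\ell\sigma+f(1-h).$$

Now (4) gives $U_k\ge\ell c_k-f>c_k-1\ge1$, a contradiction.

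**(7) $(1-\epsilon)z_T\in P_{D_0}$ for all small $\epsilon>0$:**

For an integer vector $\pi\in \mathbb R^T$, let $D_\pi$ be the convex hull of the points of $P\cap \mathbb R^T$ with $\pi x\le0$ or $\pi x\ge1$. It suffices to show that, for small $\epsilon$, the point belongs to all the sets $D_\pi$.

By (5), there is $\delta>0$ such that $P$ contains all points of $\mathbb R^T$ within distance $2\delta$ of $z_T$. Suppose that $|\pi_j|\ge1/\delta$ for some $j$. Let $x\in \mathbb R^T$ be within distance $\delta$ of $z_T$. Either $x$ satisfies the disjunction, or both points $x\pm\delta e_j$ do. In both cases $x\in D_\pi$.

Only finitely many vectors $\pi$ remain. By (5), it is enough to show that $T$ is open in $D_\pi$ for each of them.

Suppose it is not. Then every point of $P\cap \mathbb R^T$ with $\sigma<0$ satisfies $0<\pi x<1$. Each point of $X_T$ is a limit of such points, so $\pi x\in\{0,1\}$ on $X_T$. By (3), $\pi x=\lambda\sigma(x)+h(x)$ on $\mathbb R^T$. At the origin this reads $\lambda d=h(0)\in\{0,1\}$, which forces $\lambda=0$ and $h(0)=0$. Therefore $\pi x$ vanishes on $\mathbb R^{T-j}$ for some $j\in T$. This is impossible, because $P\cap\mathbb R^{T-j}$ contains a point with $\sigma<0$.

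**(8) $(1-\epsilon)z_T\in P_{LS}$ for all small $\epsilon>0$:**

The argument is in the spirit of [9, 17]. Let $\xi$ be the origin with probability $\epsilon$, and a uniformly chosen point of $X_T$ otherwise. Then $E[\xi]=(1-\epsilon)z_T$.

For $j\in T$, the conditional mean given $\xi_j=1$ lies in $\operatorname{conv}(K)$. The conditional mean given $\xi_j=0$ is $(1-\epsilon_j)z_{T-j}$, where $\epsilon_j\to0$ as $\epsilon\to0$, because $X_{T-j}$ is nonempty. For $j\notin T$, we always have $\xi_j=0$, and the conditional mean is $E[\xi]$.

By (5), all these points lie in $P$ when $\epsilon$ is small. The condition of Section 2.4 is therefore satisfied.

**(9) Formulations $Q_1$ and $Q_2$ satisfying Theorem 1(a) and (b) exist:**

Since $n>\mu$, we can number the variables so that $c_1$ is odd and $c_2\ne c_1$. Choose positive integers $u,v$ with $c_1u-2c_2v=1$. Then $u$ is odd, and $u>v$ because $2c_2>c_1$.

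By the first paragraph of (2), there is a set $A\subseteq\{3,\dots,n\}$ with $c(A)=d-(c_1+1)/2$. Let $A'=\{3,\dots,n\}\setminus A$. Let $Q_1$ consist of the bounds and

$$s(x)=2cx-2d+1\ge0,\qquad s'(x)=2vx_1+ux_2+v\sum_{j\in A'}x_j-v\ge0.$$

Both inequalities exclude the origin, so $Q_1$ is a formulation. Every point of $K$ has a 1 outside $A$ and hence satisfies $s'\ge0$. So $(Q_1)_I=K$. By (2), the minimum of $cx$ over $K$ is $d$.

Let $J$ consist of $s$, $s'$, the upper bounds on $A$ and the lower bounds on $A'$. The coefficients of $s,s'$ on $x_1,x_2$ have determinant 2, so $J$ specifies a basis. Its basic solution has $x_1=1/2$, $x_j=1$ on $A$, and all other entries zero. It is feasible. The basis is optimal because $cx=d-1/2+s/2$.

The function $(u/2)s-c_2s'$ has coefficient 1 on $x_1$, coefficient 0 on $x_2$, and integer coefficients on the other variables. Hence the row of $x_1$ is

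$$x_1-\frac u2\,s+c_2s'+(\text{an integer combination of the bound slacks in }J)=\frac12.$$

Since $u$ is odd, the fractional cut is $s\ge1$, that is, $cx\ge d$. This proves (a).

By (2) and (3), $\operatorname{conv}(K)$ is full-dimensional and $\sigma\ge0$ defines one of its facets. Obtain $Q_2$ from $Q_1$ by adding an integral inequality for every other facet that is not defined by a bound. None of these is valid for the whole cube, so $Q_2$ is a formulation. The set $J$ still specifies a basis, and its fractional cut supplies the only missing facet. This proves (b).

**(10) Theorem 1(c) and the lower bound in Theorem 2 hold:**

We first check that every $T$ with $|T|\ge t$ is open in $Q_2$, and hence in $Q_1$.

Let $H\ge0$ be valid for $K$ and violated by $(1-\epsilon)z_T$ for arbitrarily small $\epsilon>0$. Then $H$ vanishes on $X_T$, and by (3) it equals $\kappa\sigma$ on $\mathbb R^T$ with $\kappa>0$. By (4),

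$$H=\kappa\sigma+\sum_k\alpha_kx_k\quad\text{with }\alpha\ge0.$$

No row of $Q_2$ has this form. The bounds hold at the origin, $s(z_T)=1$, and $s'$ has zero coefficients on $A$. A facet inequality of this form would define the same facet as $\sigma\ge0$. So $T$ is open in $Q_2$.

Now consider any sequence of rounds from $Q_1$ or $Q_2$. Every $P^r$ contains $K$. If all sets of size at least $t+r$ are open in $P^r$, then (6), (7) and (8) show that all sets of size at least $t+r+1$ are open in $(P^r)_*$, and hence in $P^{r+1}$. By induction, $\{1,\dots,n\}$ is open in $P^r$ for $r\le n-t$. This proves Theorem 1(c).

By the prime number theorem, $(L/2,L]$ contains $(1+o(1))L/(2\ln L)$ primes. With $\mu=L$, we can therefore choose $n$ coefficients for some $L=(1+o(1))\sqrt{n\ln n}$. This gives

$$\rho(n)>n-(81+o(1))\sqrt{n\ln n}.$$

A linear bound holds even with data of constant size in $Q_1$. For $n\ge480$, take $L=3$, $\mu=\lceil n/2\rceil$, $c_j\in\{2,3\}$ and $(u,v)=(3,2)$. Then more than $\lfloor n/2\rfloor-240$ rounds are needed.

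**(11) $\rho(n)\le n-\lfloor\sqrt n\rfloor+2$:**

Let $P^0=P$ be any formulation. In the first round we add finitely many inequalities that are already valid for $P$, specified below. We then take $P^2=(P^1)_G$, and $P^{r+1}=(P^r)_{L\&P}$ for $r\ge2$.

Any given Chvátal cut $\gamma x\ge\gamma_0$ of $P$ with some $\gamma_k=1$ can be made valid for $P^2$. For a rational $\delta\in(0,1)$, the inequality $s=\gamma x-\gamma_0+1-\delta\ge0$ is valid for $P$. If it is valid for the whole cube, so is the cut. Otherwise we add it in the first round. The basis specified by $s$ and the lower bounds on $x_j$, $j\ne k$, has the row

$$x_k+\sum_{j\ne k}\gamma_jx_j-s=\gamma_0-1+\delta.$$

With $m_j=\gamma_j$, its tableau cut is $s\ge1-\delta$, which is $\gamma x\ge\gamma_0$.

In the rest of this item, $cx\ge d$ denotes one of the finitely many cuts that define $P_C$. These cuts can all be treated simultaneously. Tableau cuts and lift-and-project cuts are invariant under complementing variables, so we may assume that $c\ge0$. We may also assume that $d\ge1$.

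For each $k$ with $c_k\ge1$, the inequality $cx+(c_k-1)(1-x_k)\ge d$ is a Chvátal cut with coefficient 1 on $x_k$. We make it valid for $P^2$. Then $cx\ge d$ holds on $P^2\cap\{x_k=1\}$.

Put $\nu=\lfloor\sqrt n\rfloor$ and $q_j=\lceil d/c_j\rceil$, with $q_j=\infty$ if $c_j=0$. Since $n-\nu+1>\nu(\nu-1)$, there is a set $T_0$ of $\nu$ indices on which either all $q_j>\nu$, or all $q_j$ equal the same finite value $q$. Let $T=T_0\cup\{j \mid c_j=0\}$.

In the first case, $c(T)\le d-1$, so $P\cap \mathbb R^T$ is empty.

In the second case, let $c^*=\max_{j\in T_0}c_j$ and $\gamma_j=\lceil c_j/c^*\rceil$ for all $j$. On $P$,

$$\gamma x\ge cx/c^*>(d-1)/c^*\ge q-1.$$

So $\gamma x\ge q$ is a Chvátal cut with coefficient 1 on $T_0$, and we make it valid for $P^2$. Since $c_j\ge d/q$ on $T_0$, we get $cx\ge(d/q)\gamma x\ge d$ on $P^2\cap \mathbb R^T$.

In both cases, $cx\ge d$ holds on $P^2\cap \mathbb R^T$. Each further round lets us add one index $k$ to $T$. Indeed, a point of $P^{r+1}\cap \mathbb R^{T\cup\{k\}}$ is a convex combination of points of $P^r\cap \mathbb R^T$ and $P^r\cap\{x_k=1\}$, and the cut holds on both sets. After at most $n-\nu$ such rounds, the cut holds everywhere. This completes the proof of Theorem 2.

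## 4 Properties of the Closures and Limits of the Bound

We first return to the single-round comparison in [11]. Item (15) of that paper asserts that $P_{L\&P+S}\not\subseteq P_C$ for some $P$. Theorem 1 confirms this, but the example given there does not establish it. That example is the matching relaxation of the complete graph on five nodes, with constraints $x(\delta(i))\le1$. A computation is reported to show that $x(E)\le2$ follows from no disjunction $\pi x\le0$ or $\pi x\ge1$. However, for $\pi x=x_{12}+x_{13}+x_{23}-x_{45}$,

$$x(E)=\sum_{i=4}^5x(\delta(i))+\pi x=\sum_{i=1}^3x(\delta(i))-\pi x.$$

So $x(E)\le2$ holds on both sides of this disjunction.

Theorem 1 with $n>t$ also shows that the inclusions $P_{MIB}\subseteq P_{FB}$ and $P_{MIBF}\subseteq P_{FBF}$, stated in item (6) of [11], fail for the mixed integer cuts of Section 2.2. These inclusions require all slacks to be treated as integer variables.

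Under either convention, the relation $P_{L\&P+S}\subseteq P_{FBF}$ implied by Figure 1 of [11] fails already in the plane. Let $P=\{x\in[0,1]^2 \mid s=3-2x_1-2x_2\ge0\}$. The row $x_1+s/2-(1-x_2)=1/2$ belongs to a feasible basis and gives the fractional cut $x_1+x_2\le1$. On the other hand, $x^*=(2/3,2/3)$ lies in $P_{D_0}$. To see this, note that $0<\pi x^*<1$ only if $\pi_1+\pi_2=1$. For $\pi=(1,0)$, write $x^*=\frac13(0,1)+\frac23(1,\frac12)$. The case $\pi=(0,1)$ is symmetric. Otherwise $|\pi_1-\pi_2|\ge3$, and $x^*$ is the midpoint of $(1,\frac13)$ and $(\frac13,1)$, both of which satisfy the disjunction.

In the same example, the row $x_1+x_2+s/2=3/2$ gives $x_1+x_2\le1$ as a mixed integer cut, so $P_{MIB}\ne P_{L\&P+S}$. This is consistent with the correspondence of Balas and Perregaard [5], which concerns rows $(*)$ with $0<b<1$.

The lower bound extends to cuts from combined rows, as used in [1, 13], when the multipliers are small. Replace $(*)$ by an integer combination of the rows of the basic 0,1 variables, with multipliers at most $L/2$ in absolute value. There are still finitely many cuts. For any basic $x_k$, the first consequence in (6) becomes $|U_k|\le c_k-1$, while the second still gives $U_k>c_k-1$.

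The lower bound cannot be deduced just from the fact that tableau disjunctions have a unit coefficient. On each of the faces $x_1=0$ and $x_1=1$, every split disjunction agrees with one that has $\pi_1=1$. So one round of all split cuts with $\pi_1=1$, followed by one round of lift-and-project cuts, implies the whole split closure. Item (6) uses the additional fact that the bounds on a basic variable do not enter its cut.

The exclusion of rows implied by the bounds cannot be dropped from Theorem 1. Suppose that $s''=(c_1-1)x_1+c_2x_2\ge0$ could be added to $Q_1$. The row

$$x_1+\sum_{j\ge3}c_jx_j-\frac s2+s''=d-\frac12$$

would give the tableau cut $\sigma+s''\ge0$, which is $cx\ge d$ on the face $x_1=x_2=0$. The argument of (11) would then prove $cx\ge d$ in four rounds.

Two questions remain. We do not know whether $n-\rho(n)$ has order $\sqrt n$, order $\sqrt{n\log n}$, or something in between. We also prove no lower bound for mixed integer cuts that use the integrality of all slacks, since one such cut closes the gap in our examples.
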